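# A SHORT PROOF OF STRONG CONVERGENCE FOR DADASHI'S SHRINKING PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Dadashi's strong convergence theorem for a consistent split feasibility problem between a Hilbert space and a uniformly convex, smooth Banach space. The proof rests on one completed square and one Cauchy estimate. It uses no weak topology, Mosco convergence or demiclosedness. It works for every step size $r>0$ and all relaxation parameters with $r\|T\|^2/4\le\alpha_n\le a<1$, a range which contains the original one.

**Keywords.** Cauchy sequence; Metric projection; Shrinking projection method; Split feasibility problem.

**2020 Mathematics Subject Classification.** 47J25, 47H09.

## 1. INTRODUCTION

Let $T$ be a bounded linear operator from a real Hilbert space $H$ to a real Banach space $X$, and let $C\subset H$ and $D\subset X$ be closed convex sets. The split feasibility problem asks for a point of $C$ which $T$ maps into $D$. It goes back to Censor and Elfving [1], and the basic iteration for it is Byrne's CQ algorithm [2]. One way to obtain strong convergence in infinite dimensions is the shrinking projection method of Takahashi, Takeuchi and Kubota [3], which Takahashi [4] applied to the split feasibility problem in Banach spaces. In 2018, Dadashi obtained the following theorem.

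**Theorem 1.1.** [5, Theorem 3.1] *Let $H$ be a Hilbert space, $X$ a uniformly convex and smooth Banach space with duality mapping $J$, and $T:H\to X$ a nonzero bounded linear operator with adjoint $T^*$. Let $C\subset H$ and $D\subset X$ be closed convex sets with $C\cap T^{-1}D\ne\emptyset$, and let $u_n\to u$ in $H$. Starting from $x_1\in H$ and $C_1=C$, define*

$$
\begin{cases}
z_n=P_C\big(x_n-rT^*J(Tx_n-P_DTx_n)\big),\\
y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\
C_{n+1}=\{z\in C_n:\ \langle y_n-z,\,x_n-y_n\rangle\ge0\},\\
x_{n+1}=P_{C_{n+1}}u_{n+1}.
\end{cases}\tag{1.1}
$$

*If $0<r<1$ and $\|T\|/2\le\alpha_n\le a<1$, then $\{x_n\}$ converges strongly to $P_{C\cap T^{-1}D}\,u$.*

The proof in [5] introduces a second sequence $P_{C_n}u$ and obtains its convergence from Tsukada's theorem [6] on Mosco convergent sets. It then transfers this convergence to $\{x_n\}$, applies a demiclosedness lemma for $P_D$, and identifies the limit in a separate step. Chancelier [7] proved a general theorem for shrinking projections with half-spaces of this form, following Bauschke and Combettes [8]; see also Dong, He and Su [9]. His theorem concerns constant $u_n$. It assumes that the half-spaces contain the solutions, together with a condition on weak cluster points, and both assumptions would have to be verified for (1.1).

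In this paper, we show directly that $\{x_n\}$ is a Cauchy sequence. The same argument shows that its limit is no farther from $u$ than any solution, and the limit is a solution because $C$ and $D$ are closed and the residuals tend to zero. Apart from the existence and uniqueness of metric projections, the only fact we need about them is their variational inequality, which we prove in Section 2.

The individual devices are known. The Cauchy estimate is the classical one for the projections of a point onto nested convex sets, applied here to the moving points $u_n$. Its version for consecutive iterates and constant $u_n$ appears in [7, (14)], and the bound $\|x_n-y_n\|\le\|x_n-x_{n+1}\|$ appears in [7, (15)], both following [8]. The idea of completing a square is taken from [5]. We shorten that computation and choose a different square, which also enlarges the range of parameters. The resulting threshold $r\|T\|^2/4$ agrees with Cegielski's sharp theorem on products of relaxed cutters [10, Theorem 3.8]. None of these results is assumed below.

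## 2. PRELIMINARIES

All spaces are real, and $\to$ denotes convergence in norm. For a nonempty set $K$, the function $\operatorname{dist}(x,K)=\inf_{y\in K}\|x-y\|$ is $1$-Lipschitz in $x$. If every $x$ has a unique nearest point in $K$, we write $P_Kx$ for this point and say that the metric projection $P_K$ exists. This is the case for every nonempty closed convex subset of a uniformly convex Banach space, and in particular of a Hilbert space.

A Banach space $X$ is smooth if its norm is Gateaux differentiable away from the origin. Its duality mapping then assigns to each $v\in X$ the unique $Jv\in X^*$ with

$$\langle Jv,v\rangle=\|v\|^2,\qquad \|Jv\|=\|v\|.$$

A Hilbert space is smooth, and its duality mapping is the identity. The next lemma is standard.

**Lemma 2.1.** *Let $K$ be a convex subset of a smooth Banach space $X$ such that $P_K$ exists. Then, for $x\in X$ and $y\in K$,*

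$$\langle J(x-P_Kx),\,P_Kx-y\rangle\ge0.\tag{2.1}$$

*If $X$ is a Hilbert space, this is equivalent to*

$$\|y-P_Kx\|^2\le\|y-x\|^2-\|P_Kx-x\|^2.\tag{2.2}$$

*Proof.* Put $v=x-P_Kx$, $h=P_Kx-y$ and $\varphi(t)=\|v+th\|$. We may assume that $v\neq0$. Since $P_Kx-th\in K$ for $0\le t\le1$, we have $\varphi'(0)\ge0$. The function $t\mapsto\|v\|\varphi(t)-\langle Jv,v+th\rangle$ is nonnegative on $\mathbb R$ and vanishes at $0$, so its derivative at $0$ is zero. Thus $\langle Jv,h\rangle=\|v\|\varphi'(0)\ge0$. In a Hilbert space, expanding $\|v+h\|^2$ gives the equivalence with (2.2). □

## 3. MAIN RESULTS

We state the theorem under the hypotheses which the proof uses. Theorem 1.1 is a special case.

**Theorem 3.1.** *Let $H$ be a Hilbert space, $X$ a smooth Banach space, and $T:H\to X$ a bounded linear operator. Let $C\subset H$ and $D\subset X$ be closed convex sets such that $P_D$ exists and $S:=C\cap T^{-1}D\ne\emptyset$. Let $u_n\to u$ in $H$, $x_1\in H$ and $C_1=C$. If*

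$$r>0\qquad\text{and}\qquad \tfrac14r\|T\|^2\le\alpha_n\le a<1\quad\text{for all } n,\tag{3.1}$$

*then algorithm (1.1) is well defined and $x_n\to P_Su$.*

*Proof.* First, we show that no solution is ever cut off. Suppose that $x_n$ is defined and that $C_n$ is a closed convex set containing $S$, as is the case for $n=1$. Put

$$d_n=x_n-z_n,\qquad e_n=Tx_n-P_DTx_n,\qquad g_n=rT^*Je_n,$$

so that $z_n=P_C(x_n-g_n)$, $y_n=z_n+\alpha_nd_n$ and $\|g_n\|\le r\|T\|\|e_n\|$. For $p\in S$, inequality (2.1), applied to $C$ and to $D$, gives

$$\langle d_n-g_n,\,z_n-p\rangle\ge0,\qquad
\langle g_n,\,x_n-p\rangle=r\langle Je_n,\,e_n+P_DTx_n-Tp\rangle\ge r\|e_n\|^2.$$

Adding them, we get $\langle d_n,z_n-p\rangle\ge r\|e_n\|^2-\langle g_n,d_n\rangle$. Hence, by (3.1),

$$
\langle d_n,\,y_n-p\rangle\ \ge\ \alpha_n\|d_n\|^2-r\|T\|\|e_n\|\|d_n\|+r\|e_n\|^2\ \ge\ r\Big(\|e_n\|-\tfrac12\|T\|\|d_n\|\Big)^2.\tag{3.2}
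$$

Since $x_n-y_n=(1-\alpha_n)d_n$, it follows that $p\in C_{n+1}$. Thus the closed convex set $C_{n+1}$ contains $S$, and $x_{n+1}$ is defined. By induction, all of this holds for every $n$.

Next, we show that $\{x_n\}$ converges. As $S\subset C_{n+1}\subset C_n$, the numbers $\operatorname{dist}(u,C_n)$ increase to a limit $\delta\le\operatorname{dist}(u,S)$. Since $u_n\to u$, the numbers $\|x_n-u_n\|=\operatorname{dist}(u_n,C_n)$, $n\ge2$, also tend to $\delta$. For $m\ge n\ge2$, we have $x_m\in C_n$ and $x_n=P_{C_n}u_n$, so (2.2) yields

$$\|x_m-x_n\|^2\le\big(\|x_m-u_m\|+\|u_m-u_n\|\big)^2-\|x_n-u_n\|^2.\tag{3.3}$$

The right-hand side tends to $\delta^2-\delta^2=0$ as $m,n\to\infty$. Therefore $x_n\to w$ for some $w\in C$, and $\|w-u\|=\delta\le\operatorname{dist}(u,S)$.

It remains to show that $Tw\in D$. The relation $x_{n+1}\in C_{n+1}$ gives $\|x_n-y_n\|^2\le\langle x_n-x_{n+1},x_n-y_n\rangle$, and so

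$$(1-a)\|d_n\|\le\|x_n-y_n\|\le\|x_n-x_{n+1}\|\to0.$$

Thus $d_n\to0$ and $y_n\to w$, and (3.2), with any fixed $p\in S$, forces $e_n\to0$. Hence $Tw$ is the limit of the points $Tx_n-e_n=P_DTx_n$ of the closed set $D$. So $w$ lies in the closed convex set $S$ and $\|w-u\|\le\operatorname{dist}(u,S)$, that is, $w=P_Su$. □

**Corollary 3.2.** *Theorem 1.1 holds.*

*Proof.* The projection $P_D$ exists because $X$ is uniformly convex. If $0<r<1$ and $\|T\|/2\le\alpha_n\le a<1$, then $\frac14r\|T\|^2\le\alpha_n^2\le\alpha_n$. Hence Theorem 3.1 applies. □

The hypotheses of Theorem 1.1 force $\|T\|<2$, whereas (3.1) can be met for every $T$ by taking $r$ small. The following example, which is not needed for the proof, shows that the factor $\frac14$ in (3.1) cannot be lowered.

**Example 3.3.** Let $H=X=\mathbb R^2$, $T=I$, $r>0$ and $\alpha_n\equiv\alpha$, where $0\le\alpha<\min\{1,r/4\}$. Choose $\varepsilon>0$ with $\alpha(4+\varepsilon^2)<r$, and take

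$$C=\{(s,t):\ (2-r)(s+1)\le\varepsilon(t-\varepsilon)\},\qquad D=\{(s,t):\ s\le0\}.$$

The point $p=\big(0,\ \varepsilon+(2-r)/\varepsilon\big)$ belongs to $S=C\cap D$. Let $u_n\equiv p$ and $x_1=(1,0)$. Then

$$x_1-r(x_1-P_Dx_1)=(1-r,0)=(-1,\varepsilon)+(2-r,-\varepsilon).$$

The first summand is a boundary point of the half-plane $C$, and the second is an outer normal. Hence $z_1=(-1,\varepsilon)$, $x_1-z_1=(2,-\varepsilon)$, and

$$\langle y_1-p,\,x_1-y_1\rangle=(1-\alpha)\big(\alpha(4+\varepsilon^2)-r\big)<0.$$

So $p\notin C_2$. All later iterates, as far as they are defined, lie in the closed set $C_2$, and they cannot converge to $P_Su=p$.

## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

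[3] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276-286.

[4] W. Takahashi, The split feasibility problem and the shrinking projection method in Banach spaces, J. Nonlinear Convex Anal. 16 (2015), 1449-1459.

[5] V. Dadashi, Strong convergence of a shrinking projection algorithm for a split feasibility problem, J. Nonlinear Funct. Anal. 2018 (2018), Article ID 38.

[6] M. Tsukada, Convergence of best approximations in a smooth Banach space, J. Approx. Theory 40 (1984), 301-309.

[7] J.-P. Chancelier, A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces, arXiv:0909.3393 (2009).

[8] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248-264.

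[9] Q.-L. Dong, S. He, F. Su, Strong convergence theorems by shrinking projection methods for class $\mathfrak T$ mappings, Fixed Point Theory Appl. 2011 (2011), Article ID 681214.

[10] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337 (2023).
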